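\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rule}[1]{\xrightarrow{#1}}
\newcommand{\Tr}{\mathcal{T}}

\title{Process Rewrite Systems are Parikh-equivalent\\ to Petri nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process Rewrite Systems (PRSs) extend Petri nets with recursive procedure calls. We show that recursion can be eliminated, in polynomial time, when only the number of occurrences of each action matters. Given a PRS and two terms, we construct a Petri net, with silent transitions and a final marking, whose language has the same Parikh image as the derivations from the first term to the second. For infinite derivations, given the set of actions that occur infinitely often, we construct such a net for the counts of the other actions. As a consequence, model-checking PRSs against Presburger constraints on action counts, combined with fairness constraints on actions, is decidable and Ackermann-complete. Moreover, Parikh images of Petri net languages are closed under Kleene star, again in polynomial time. The proof shows that the transitions of any finite family of Petri net runs can be redistributed so that boundedly many runs are long, with Ackermannian bounds.
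\end{abstract}

\section{Introduction}

A program with recursive procedures and dynamic creation of processes has two sources of infinitely many states. The classical model of the first is the pushdown process, and that of the second is the Petri net. Mayr's Process Rewrite Systems (PRSs) contain both. Their reachability problem is decidable \cite{Mayr00}, while model-checking against action-based linear temporal logic is not \cite{BH96,Mayr00}.

Bozzelli \cite{B04} proved that, for PRSs in normal form, one can decide Boolean combinations of the statements ``action $a$ occurs'' and ``action $a$ occurs infinitely often''. Her proof replaces a procedure call by a Petri net rule that records the accepting sets met during the call. This works because the order of the actions is irrelevant and there are finitely many possible records. The result was extended to all PRSs \cite{B04b}, and then to the logic with strict \emph{eventually}, strict \emph{always} and their past versions \cite{BKRS}. None of these logics can compare two unbounded quantities, such as the numbers of requests and of answers.

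In this paper we prove that recursion can be replaced by a Petri net while preserving the \emph{exact} number of occurrences of every action. For infinite derivations, the set of actions repeated forever is fixed in advance, and the net describes the counts of the others. Our nets have silent transitions and accept by a final marking. Thus PRSs stand to Petri nets as context-free grammars stand to finite automata in Parikh's theorem \cite{Parikh}. Furthermore, the net can be constructed in polynomial time. No algorithm can also preserve the order of actions: emptiness of the intersection with a regular language is decidable for Petri nets, but not for two pushdown processes in parallel.

The difficulty is that a call now has infinitely many possible records, and these need not form a semilinear set \cite{HP79}. One may simulate the calls one after another on the same places. But these places must then be tested for emptiness after each of unboundedly many calls, or tokens will leak from one call to the next. We overcome this in two steps. First, we show that work can be moved between calls of the same procedure until all but $k$ calls have length at most $k$, where $k$ is Ackermannian in the size of the system. Second, we use the gadgets invented for the \emph{lower} bounds on Petri net reachability \cite{CLLLM,CO,Las}. They let a net of polynomial size perform Ackermannianly many zero tests on an unbounded counter, or arbitrarily many on a counter with an Ackermannian bound. These are the two kinds of test that remain.

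The closest earlier result is due to Zetzsche \cite{Zet}. He shows that automata with stacks of Petri net counters have the Parikh images of Reinhardt's nets \emph{with nested zero tests} \cite{Rei}, for which reachability is now known to be Ackermann-complete \cite{GCL}. His argument uses grammars with languages as right-hand sides, as in van Leeuwen's generalization of Parikh's theorem \cite{vL}. Decidability of counting properties for finite PRS derivations can also be derived along that route. Our result removes the zero tests, also for Zetzsche's automata. Bizi\`ere, Leroux and Sutre \cite{BLS} show that reachability sets of branching vector addition systems are sections of ordinary ones. They use a well-quasi-order on runs with amalgamation, a technique going back to \cite{Jan,Ler11}. That technique would also give the existence of our number $k$, but by itself it gives no bound on $k$, and hence no construction. We obtain the bound by combining amalgamation with the decomposition of Mayr, Kosaraju and Lambert \cite{MayrE,Kos,Lam}, ranked as in Leroux and Schmitz \cite{LS}.

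Section 2 recalls PRSs, Petri nets and the known results that we need. Section 3 states the main theorem and applies it to model-checking. Section 4 gives the constructions, first for Petri nets, then for finite and for infinite derivations. The Appendix contains the longer proofs.

\section{Process Rewrite Systems}

\subsection{Process Rewrite Systems and Petri nets}

We use the syntax of \cite{B04}, and we also allow silent rules.

\begin{Definition}[Process Rewrite System]
The \emph{terms} over a finite set $\Var$ are given by $t::=\eps\mid X\mid t\parallel t\mid X.(t)$, where $X\in\Var$. They are taken modulo associativity and commutativity of $\parallel$ and the laws $t\parallel\eps=t$ and $X.(\eps)=X$. A \emph{PRS} over an alphabet $\Sigma$ is a finite set $\Re$ of rules $t\Rule{a}t'$, with $t\neq\eps$ and $a\in\Sigma\cup\{\eps\}$. Its \emph{steps} form the least relation that contains the rules and is closed under the contexts $\cdot\parallel t$ and $X.(\cdot)$. A \emph{derivation} is a finite or infinite sequence of consecutive steps.
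\end{Definition}

A term is thus a finite unordered forest, in which $X.(t)$ is a tree with root $X$ and children $t$. A PRS is in \emph{normal form} if each rule is a \emph{PAR rule} (one without sequential composition), a \emph{call} $X\Rule{a}Y.(Z)$, or a \emph{return} $Y.(W)\Rule{b}W'$, where $X,Y,Z,W,W'\in\Var$.

\begin{Definition}[Petri net]
A \emph{net} $N$ has finite sets $P$ of places and $T$ of transitions, an initial and a final marking in $\N^P$, and for each $\tau\in T$ vectors $\pre(\tau),\post(\tau)\in\N^P$ and a label $\ell(\tau)\in\Sigma^*$. Put $\Delta(\tau)=\post(\tau)-\pre(\tau)$, and extend $\Delta$ and $\ell$ to words. A word $w$ over $T$ is \emph{enabled at $x$ on $I\subseteq P$} if $x(p)+\Delta(w')(p)\ge\pre(\tau)(p)$ for every prefix $w'\tau$ of $w$ and every $p\in I$. We omit $I$ when $I=P$. A \emph{run} is a finite word that is enabled at the initial marking and leads to the final one. The set of labels of runs is $L(N)$.
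\end{Definition}

Numbers are written in unary. A net has \emph{size at most $s$}, where $s\ge2$, if $s$ bounds $|P|$, $|T|$ and all entries of the vectors above. The \emph{Parikh vector} $\Psi(w)$ of a word counts the occurrences of each letter. In particular, for a run $\rho$ we have $\Psi(\rho)\in\N^T$. A \emph{Petri set} is a set of the form $\Psi(L(N))$.

We often describe a net as a \emph{counter program}. This is a nondeterministic program with finite control that can print letters, increment counters and decrement positive counters. It has no zero tests. It starts with all counters zero, and accepts if it stops with all counters zero. Programs and nets translate into each other in polynomial time. Petri sets are closed in polynomial time under projection (erase labels) and under intersection (store the letters of one net in counters, and let the other net consume them).

\subsection{Known results}

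Let $A_1(n)=2n$ and $A_{i+1}(n)=A_i^n(1)$, where the exponent denotes iteration.

\begin{Proposition}[see \cite{MayrE,LS,CO,Ler21}]\label{P:reach}
Deciding whether a net has a run is Ackermann-complete.
\end{Proposition}

\begin{Proposition}[see {\cite[Theorem 8 and Claim 7]{Las}}]\label{P:mult}
Given $i,n\ge1$ in unary, one can construct in polynomial time a counter program, with four distinguished counters $\mathsf{b},\mathsf{c},\mathsf{d},\mathsf{z}$, that has the following property. The valuations with $\mathsf z=0$ in which it can stop, when started from zero, are exactly those with $\mathsf b=4A_i(n)$, $\mathsf c>0$, $\mathsf d=\mathsf b\cdot\mathsf c$, and all other counters zero.
\end{Proposition}

\begin{Proposition}[see \cite{Pot}]\label{P:pot}
Let $Mx=b$ be a system of $r$ linear equations with integer coefficients, and let $\mu$ be the sum of the absolute values of the entries of $M$ and $b$. Every solution over $\N$ is the sum of one solution and finitely many solutions of $Mx=0$, all over $\N$ and with entries at most $(1+\mu)^r$.
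\end{Proposition}

\section{Parikh images of derivations}

\begin{Definition}[Parikh images]
For a derivation $\delta$, let $\Psi(\delta)\in(\N\cup\{\omega\})^\Sigma$ count the occurrences of each action, and let $\Inf(\delta)=\{a\mid\Psi(\delta)(a)=\omega\}$. For terms $t,t'$ and $K\subseteq\Sigma$, put
\begin{align*}
\Psi(t,t')&=\{\Psi(\delta)\mid\delta\text{ is a finite derivation from $t$ to $t'$}\},\\
\Psi_K(t)&=\{\Psi(\delta)|_{\Sigma\setminus K}\mid\delta\text{ is a derivation from $t$ with }\Inf(\delta)=K\}.
\end{align*}
\end{Definition}

Together, the sets $\Psi_K(t)$ determine the Parikh vectors of all derivations from $t$. Our main result, proved in Section 4, does not assume normal form.

\begin{Theorem}\label{T:main}
Given a PRS over $\Sigma$, terms $t,t'$ and a set $K\subseteq\Sigma$, one can construct in polynomial time
\begin{enumerate}
\item a net $N$ with $\Psi(L(N))=\Psi(t,t')$;
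\item a net $N_K$ with $\Psi(L(N_K))=\Psi_K(t)$.
\end{enumerate}
\end{Theorem}

Conversely, a counter program is a PRS with PAR rules only. So the sets $\Psi(t,t')$ are exactly the Petri sets.

\subsection{Model-checking of counting properties}

A \emph{counting formula} is a formula of Presburger arithmetic with free variables $n_a$ and $i_a$, for $a\in\Sigma$. A derivation $\delta$ gives $(n_a,i_a)$ the value $(0,1)$ if $a\in\Inf(\delta)$, and $(\Psi(\delta)(a),0)$ otherwise. The property $F\,a$ is $n_a+i_a>0$, and $GF\,a$ is $i_a=1$. Hence counting formulae subsume the fragment of \cite{B04}. They can also say, for example, that if the scheduler acts infinitely often and there are finitely many requests, then there are exactly as many answers as requests.

\begin{Theorem}
Deciding whether all infinite derivations from a given term of a PRS satisfy a given counting formula is Ackermann-complete.
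\end{Theorem}

\begin{proof}
Label the silent rules with a new action. The infinite derivations are then those with $\Inf(\delta)\ne\emptyset$. For each nonempty $K$, the vectors in $\N^{\Sigma\setminus K}$ that violate the formula form a semilinear set. A finite automaton with this Parikh image can be computed in elementary time. Intersect it with $\Psi_K(t)$, using Theorem \ref{T:main}, and apply Proposition \ref{P:reach}.

For hardness, write a counter program as a set of silent PAR rules, with initial term $p$ and accepting term $p'$. One variable of each configuration represents the control state. Add new variables $X,Y,Z$, the silent rules $X\to Y.(p)$ and $Y.(p')\to Z$, and the rule $Z\Rule{a}Z$. The formula $i_a=0$ fails from $X$ if and only if the program accepts.
\end{proof}

\section{Elimination of recursion}

Subsection \ref{S:nets} proves a Parikh theorem for grammars whose right-hand sides are Petri net languages. Subsections \ref{S:fin} and \ref{S:inf} reduce the two parts of Theorem \ref{T:main} to it.

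\subsection{Results on Petri nets}\label{S:nets}

\begin{Theorem}[Concentration]\label{T:conc}
There is an integer constant $\gamma\geq1$ with the following property. Let $N$ be a net of size at most $s$, and let $k=A_{\gamma s}(\gamma s)$. For any runs $\rho_1,\dots,\rho_q$ of $N$ there are runs $\rho'_1,\dots,\rho'_q$ of $N$ such that
\begin{enumerate}
\item at most $k$ of the $\rho'_i$ are longer than $k$;
\item $\sum_{i\le j}\Psi(\rho'_i)\ge\sum_{i\le j}\Psi(\rho_i)$ for all $j\le q$, with equality for $j=q$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix B. Its idea is the following. Among very many runs, many have the same shape. Two runs of the same shape can be spliced so that they share a skeleton of bounded length, which frees one copy of the skeleton. The spliced word may lack tokens, but only a bounded number of them. The freed copy contains enough transitions to form two short runs, together with a pair of loops that raise and then lower the marking. We place many spliced words, one after another, inside a single run. Their deficits do not add up, whereas the tokens supplied by the raising loops do. With enough pairs, everything is enabled.

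\begin{Definition}[Net grammar]
A \emph{net grammar} $\Gamma$ over $\Sigma$ has a finite set of nonterminals, an axiom, and finitely many productions $A\to N$. Here $A$ is a nonterminal, and $N$ is a net labelled with words of terminals and nonterminals. The production allows $A$ to be rewritten to any word of $L(N)$. The set of terminal words derivable from the axiom is $L(\Gamma)$.
\end{Definition}

\begin{Theorem}\label{T:gram}
Given a net grammar $\Gamma$, one can construct in polynomial time a net $N'$ with $\Psi(L(N'))=\Psi(L(\Gamma))$.
\end{Theorem}

\begin{proof}
Let $s$ bound the number of productions and the sizes of their nets, and let $k=A_{\gamma s}(\gamma s)$.

\emph{Executions.} As in \cite{Esp}, we keep only the multiset of pending nonterminals. Initially it contains the axiom. A \emph{round} chooses a production $A\to N$ and a run $\rho$ of $N$. It removes a pending $A$, adds the nonterminals of $\ell(\rho)$, and prints the terminals of $\ell(\rho)$. An \emph{execution} is a sequence of rounds after which nothing is pending. The Parikh vectors printed by executions form $\Psi(L(\Gamma))$.

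Given an execution, apply Theorem \ref{T:conc} to the sequence of runs used with each production. By property 2, the pending multisets can only grow, while the final multiset and the printed vector stay the same. So every vector of $\Psi(L(\Gamma))$ is printed by an execution in which at most $sk$ runs are longer than $k$.

\emph{A program with zero tests.} The program has a counter for each nonterminal, a counter for each place, and two further counters $\mathsf x_1,\mathsf x_2$. To simulate a round, it chooses a production $A\to N$ and a mode $i\in\{1,2\}$, and decrements the counter of $A$. It then loads the initial marking of $N$, fires transitions while processing their labels, subtracts the final marking, and tests $\mathsf x_i=0$. A transition subtracts $\pre$ before it adds $\post$. Throughout the round, each increment or decrement of a place is repeated on $\mathsf x_i$. The test therefore checks that all places are empty, and accepting computations correspond to executions.

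Use mode 1 for the runs longer than $k$, and mode 2 for the others. Then every vector of $\Psi(L(\Gamma))$ is printed by a computation that tests $\mathsf x_1$ at most $sk$ times and keeps $\mathsf x_2\le s^2(k+1)$.

\emph{Removing the tests.} We use the ratio technique of \cite{CLLLM,Las}. Let $B=4A_{\gamma s}(\gamma s+2s)$. Since $A_i(n+1)\ge2A_i(n)$ for $i\ge2$, we have $B\ge2s^2(k+1)$. Start with two disjoint copies of the program of Proposition \ref{P:mult} for this value. Write $(\mathsf b_1,\mathsf c_1,\mathsf d_1)$ for the counters $(\mathsf b,\mathsf c,\mathsf d)$ of the first copy, and $(\mathsf b_2,\mathsf c_2,\mathsf d_2)$ for the counters $(\mathsf c,\mathsf b,\mathsf d)$ of the second. The other counters of the two copies are never touched again. In an accepting computation, therefore, the simulation starts with $\mathsf d_i=\mathsf b_i\mathsf c_i$ and $\mathsf b_1=\mathsf c_2=B$. The values of $\mathsf c_1$ and $\mathsf b_2$ can be any positive integers.

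Accompany each operation on $\mathsf x_i$ by the opposite operation on $\mathsf c_i$, so that $\mathsf x_i+\mathsf c_i$ keeps a constant value $S_i$. Replace the test $\mathsf x_i=0$ by the macro
\begin{quote}
repeat any number of times: decrement $\mathsf c_i$ and $\mathsf d_i$, increment $\mathsf x_i$;\\
repeat any number of times: decrement $\mathsf x_i$ and $\mathsf d_i$, increment $\mathsf c_i$;\\
decrement $\mathsf b_i$ twice.
\end{quote}
After the last round, run each of the two macros any number of times. Then decrement $\mathsf c_1$ and $\mathsf c_2$ any number of times, and stop. This counter program is constructed in polynomial time.

Consider an accepting computation. The first loop of a macro runs at most $S_i-\mathsf x_i$ times, and the second at most $S_i$ times. So no macro decreases $\mathsf d_i-S_i\mathsf b_i$. This quantity is zero at the start and at the end, so both loops always run exactly $S_i$ times. Hence $\mathsf x_i=0$ before and after each macro, and the computation simulates an execution.

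Conversely, take a computation with zero tests that obeys the two bounds above. Choose $S_1$ above all values of $\mathsf x_1$. Choose $\mathsf b_2$ even and greater than twice the number of tests on $\mathsf x_2$. Iterate both loops of every macro $S_i$ times, use the final macros to exhaust $\mathsf b_i$ and $\mathsf d_i$, and empty $\mathsf c_1$ and $\mathsf c_2$. The computation accepts and prints the same word.
\end{proof}

The grammar $S\to\eps$, $S\to AS$, $A\to N$ gives the first of two corollaries.

\begin{Corollary}
Given a net $N$, one can construct in polynomial time a net $N'$ with $\Psi(L(N'))=\Psi(L(N)^*)$.
\end{Corollary}

The second concerns valence automata, for which we refer to \cite{Zet}. Let $\mathsf{DEC}$ be the least class of monoids that contains the direct powers of the bicyclic monoid and is closed under free products and under direct product with $\mathbb Z$.

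\begin{Corollary}
Parikh images of languages of valence automata over $\mathsf{DEC}$ are effectively Petri sets.
\end{Corollary}

\begin{proof}
Use induction on the monoid. Automata over powers of the bicyclic monoid are counter programs. By \cite[Proposition 5.3]{Zet}, a language over a free product is effectively generated by a grammar whose right-hand sides are languages over the factors. Replace these by Parikh-equivalent nets and apply Theorem \ref{T:gram}. For a product with $\mathbb Z$, print the increments and decrements as two new letters, require equal counts, and project.
\end{proof}

\subsection{Finite derivations}\label{S:fin}

We first apply the usual normalization \cite{Mayr00}, checking that it preserves counts.

\begin{Lemma}
It suffices to prove Theorem \ref{T:main} for PRSs in normal form, with $t\in\Var$ and $t'\in\Var\cup\{\eps\}$.
\end{Lemma}

\begin{proof}
The case $t=\eps$ is trivial. Let $F$ be the least set that contains $t$, $t'$ and both sides of every rule, contains the trees of each of its forests, and contains $f$ whenever it contains $Y.(f)$. For $f\in F$, let $\langle f\rangle=f$ if $f\in\Var\cup\{\eps\}$, and let $\langle f\rangle$ be a new variable otherwise. Replace each rule $l\Rule{a}r$ by $\langle l\rangle\Rule{a}\langle r\rangle$. For the members of $F$, add silent rules in both directions
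\[
\langle f_1\parallel\dots\parallel f_q\rangle\leftrightarrow\langle f_1\rangle\parallel\dots\parallel\langle f_q\rangle,
\qquad \langle Y.(f)\rangle\leftrightarrow Y.(\langle f\rangle),
\]
where the $f_i$ are trees, $q\ge2$ and $f\ne\eps$. The new system is in normal form and has polynomial size.

In derivations from $\langle t\rangle$, new variables occur only as leaves. Substituting $f$ for $\langle f\rangle$ turns a step by an added rule into an equality, and any other step into an old step with the same label. Conversely, $f$ and $\langle f\rangle$ rewrite silently into each other, so every old step can be simulated. Hence $\langle t\rangle$ and $\langle t'\rangle$ give the same Parikh images as $t$ and $t'$.
\end{proof}

From now on $\Re$ is in normal form. We introduce nonterminals $[Z,W]$, for a call of $Z$ that ends with result $W\in\Var\cup\{\eps\}$, and $[Z]$, for a call whose end is not awaited. We call them \emph{closed} and \emph{open}, respectively. Identify terms without sequential composition with markings over $\Var$, and consider these labelled transitions:
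\begin{description}
\item[T1] $l\to r$ with label $a$, for each PAR rule $l\Rule{a}r$;
\item[T2] $X\to Y$ with label $a\,[Z,\eps]$, for each call $X\Rule{a}Y.(Z)$;
\item[T3] $X\to W'$ with label $a\,[Z,W]\,b$, for each such call and each return $Y.(W)\Rule{b}W'$;
\item[T4] $X\to\eps$ with label $a\,[Z]$, for each such call.
\end{description}

\begin{Definition}[Activation tree]
Each node of an \emph{activation tree} has a nonterminal as its type. A node of type $[Z,W]$ carries a finite sequence of transitions T1--T3 that is enabled at $Z$ and leads to $W$. A node of type $[Z]$ carries a finite or infinite sequence of transitions T1--T4 enabled at $Z$. For each occurrence of a nonterminal in the label of its sequence, a node has one child of that type. Subtrees at closed nodes must be finite. The \emph{type} of the tree is that of its root. Its \emph{value}, in $(\N\cup\{\omega\})^\Sigma$, counts the actions in all its labels.
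\end{Definition}

The next lemma, proved in Appendix C, is the analysis of subderivations in \cite{B04} with the multiplicities retained.

\begin{Lemma}\label{L:tree}
The values of the trees of type $[Z,W]$ form $\Psi(Z,W)$. The values of the trees of type $[Z]$ are the Parikh vectors of the derivations from $Z$.
\end{Lemma}

Trees of type $[Z,W]$ are the derivation trees of a net grammar of polynomial size. Its net for $[Z,W]$ has the transitions T1--T3, initial marking $Z$ and final marking $W$. So Lemma \ref{L:tree} and Theorem \ref{T:gram} prove part 1 of Theorem \ref{T:main}.

\subsection{Infinite derivations}\label{S:inf}

Fix $K\subseteq\Sigma$. A tree can be infinite because a node carries an infinite sequence, or because it has an infinite branch (compare \cite{B04,FHK}). We represent the first situation by a repeatable sequence of transitions, and the second by a repeatable piece of tree. Repeatable parts may only use actions of $K$, and we mark these actions with hats.

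Introduce a terminal $\hat a$ for each $a\in K$, hatted copies of the nonterminals, and nonterminals $[Z\leadsto U]$ for $Z,U\in\Var$. A \emph{$K$-sequence} is a finite sequence $\alpha$ of transitions whose labels contain no action outside $K$. We write $\hat\ell(\alpha)$ for its label with every symbol hatted. The grammar $\Gamma_K$ allows these rewritings:
\begin{description}
\item[P1] $[Z,W]\to\ell(\alpha)$, if $\alpha$ uses T1--T3, is enabled at $Z$ and leads to $W$. If $\alpha$ is also a $K$-sequence, then $\widehat{[Z,W]}\to\hat\ell(\alpha)$.
\item[P2] $\widehat{[Z]}\to\hat\ell(\alpha)$, if $\alpha$ is a $K$-sequence enabled at $Z$.
\item[P3] $[Z]\to\ell(\alpha)\hat\ell(\beta)$, if $\alpha\beta$ is finite and enabled at $Z$, and $\beta$ is a $K$-sequence with $\Delta(\beta)\ge0$. Both $\alpha$ and $\beta$ may be empty.
\item[P4] $[Z]\to[Z\leadsto Z]$.
\item[P5] $[Z\leadsto U]\to w$, if $w$ is obtained from a right-hand side of P2 for $\widehat{[Z]}$, either by erasing one occurrence of $\widehat{[U]}$ or by replacing one occurrence of some $\widehat{[Z']}$ with $[Z'\leadsto U]$.
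\end{description}

This is a net grammar of polynomial size. For P2 and P5, the net discards its remaining tokens at the end, and its finite control selects the special occurrence in P5. For P3, it fires $\alpha$ on two copies of the places, and then $\beta$ on the first copy only. Finally it removes tokens, either from a place of the first copy or from the same place in both copies. It can empty both copies exactly when $\Delta(\beta)\ge0$.

Soundness and completeness of the construction are proved in Appendix C.

\begin{Theorem}\label{T:inf}
$\Psi_K(Z)$ is the set of vectors $\Psi(w)|_{\Sigma\setminus K}$, where $w$ is a terminal word derivable from $[Z]$ in $\Gamma_K$ that contains $\hat a$ for every $a\in K$.
\end{Theorem}

Apply Theorem \ref{T:gram} to $\Gamma_K$, intersect with the condition that every $\hat a$ occurs, and project onto $\Sigma\setminus K$. This proves part 2 of Theorem \ref{T:main}.

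\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Definitions and simple properties}

In Sections A and B we fix a net of size at most $s$. An \emph{elementary} function is an increasing function bounded by a tower of exponentials of fixed height. None of the elementary functions below depends on the net.

\begin{Remark}\label{R:en}
A word $w$ changes each place by at most $s|w|$. It is enabled at $x$ on a place $p$ if $x(p)\ge s|w|$, and also if $x(p)+\Delta(w)(p)\ge s|w|$.
\end{Remark}

\begin{Remark}\label{R:ack}
$A_i(n)$ is monotone in both arguments, and every elementary function is bounded by some $A_i$ on $n\ge4$. For $n\ge4$ we have $A_{i+2}(n-1)\ge2^{n-1}\ge2n$, and so
\[A_i^n(n)\le A_{i+1}(2n)\le A_{i+1}(A_{i+2}(n-1))=A_{i+2}(n).\]
\end{Remark}

A \emph{graph} is a finite directed multigraph with edges labelled by transitions. We apply $\Psi$, $\Delta$ and the word ``enabled'' to a walk through its sequence of transitions. In a graph with a root, a \emph{loop} is a closed walk at the root, possibly empty. A \emph{circulation} assigns natural numbers to the edges so that inflow equals outflow at each vertex. A closed walk determines a circulation, and $\Psi$ and $\Delta$ extend linearly to circulations.

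For a set $E$ of edges, let $V(E)\subseteq\mathbb Q^T$ be the span of the Parikh vectors of the simple cycles within $E$. It contains the Parikh vector of every closed walk within $E$. We write $V(G)$ when $E$ is the set of all edges of $G$.

\begin{Lemma}\label{L:sub}
There is an elementary function $e_1$ with the following property. Let $G$ be a strongly connected rooted graph with at most $n$ edges, where $n\ge s$. Let $\lambda$ be a loop of length at most $n$. Let $\phi$ be a circulation such that $E=\{e\mid\phi(e)\ge e_1(n)\}$ satisfies $V(E)=V(G)$. Then $\Psi(\phi)-\Psi(\lambda)$ is the Parikh vector of a loop.
\end{Lemma}

\begin{proof}
We may assume that $G$ has an edge. Choose a loop $\kappa$ of length at most $2n^2$ that uses every edge. Choose simple cycles $\beta_1,\dots,\beta_q$ within $E$ whose Parikh vectors are a basis of $V(G)$. By Cramer's rule there are integers $D\ge1$ and $\alpha_i$ with
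\[D\,\Psi(\lambda\kappa)=\textstyle\sum_i\alpha_i\Psi(\beta_i),\]
where $\sum_i|\alpha_i|$ has an elementary bound in $n$. Let $e_1(n)$ be this bound. Then
\[\phi-\textstyle\sum_i\alpha_i\beta_i+(D-1)\lambda+D\kappa\]
is a circulation that is positive on every edge. By Euler's theorem it comes from a loop. Its Parikh vector is $\Psi(\phi)-\Psi(\lambda)$.
\end{proof}

The next lemma is Rackoff's argument \cite{Rac}, used as in \cite{LS}.

\begin{Lemma}\label{L:pump}
There is an elementary function $e_2$ with the following property. Let $G$ be a strongly connected rooted graph with at most $n$ vertices, where $n\ge s$. Let $I\subseteq P$, and let $x$ be a marking with $x(p)\le n$ on $I$. Suppose that some walk from the root is enabled at $x$ on $I$, and that along it each $p\in I$ holds at least $e_2(n)$ tokens at some moment. Then there is a loop $u$ of length at most $e_2(n)$, enabled at $x$ on $I$, with $\Delta(u)(p)\ge1$ for all $p\in I$.
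\end{Lemma}

\begin{proof}
Put $D=n^2+n+1$, $B_0=L_0=0$, $B_{i+1}=D+nL_i$ and $L_{i+1}=nB_{i+1}^{\,i+1}+L_i$. We claim the following, for every starting vertex, every marking and every set $I$ of $i$ places. If a walk is enabled on $I$ and each place of $I$ reaches at least $B_i$ along it, then some walk of length at most $L_i$ from the same vertex is enabled on $I$ and ends with at least $D$ tokens in each place of $I$.

The case $i=0$ is trivial. For $i+1$ places, stop at the first moment when some $p\in I$ holds at least $B_{i+1}$ tokens. Before that moment, the pair formed by the vertex and the marking on $I$ takes at most $nB_{i+1}^{\,i+1}$ values. Removing repetitions shortens the prefix to at most that length. Each other place of $I$ reaches $B_{i+1}\ge B_i$ at that moment or later. So the induction hypothesis for $I\setminus\{p\}$ gives a continuation of length at most $L_i$. By Remark \ref{R:en}, it is enabled on $p$ and leaves at least $D$ tokens there. This proves the claim.

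Apply the claim from the root, and return to the root in fewer than $n$ steps. The loop is enabled on $I$ and leaves more than $n$ tokens in each place of $I$. Since $|I|\le n$, all these bounds are elementary in $n$.
\end{proof}

\section{Proof of Theorem \ref{T:conc}}

\subsection{Saturated decompositions}

\begin{Definition}[Decomposition]
A \emph{decomposition} of a run $\rho$ consists of a factorization
\[\rho=c_0\tau_1c_1\cdots\tau_mc_m\qquad(\tau_j\in T,\ c_j\in T^*)\]
and sets $J_0,\dots,J_m\subseteq P$, such that the markings $x_j$ before $c_j$ and $y_j$ after $c_j$ agree on $J_j$.

The graph $G_j$ has as vertices the restrictions to $J_j$ of the markings visited by $c_j$. Its edges are the triples (source, transition, target) given by the steps of $c_j$, and its root is $x_j|_{J_j}$. The \emph{rank} of the segment $c_j$ is $|P\setminus J_j|+\dim V(G_j)$, which is at most $2s$.
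\end{Definition}

Since $c_j$ is a loop that covers $G_j$, this graph is strongly connected. Every loop of $G_j$ is enabled on $J_j$ at any vector that agrees with the root.

A \emph{position} is a coordinate of one of the vectors $x_j,y_j$. A decomposition is \emph{$n$-bounded} if $2s(m+1)<n$ and, for each $j$, the places of $J_j$ hold at most $n$ tokens each throughout $c_j$. Then $G_j$ has at most $\nu(n)=n(n+1)^n$ vertices and at most $\nu(n)$ edges. A position is \emph{small} if its value is at most $n$, and \emph{large} otherwise. All positions of $x_0$ and $y_m$ are small, and so are those of $x_j$ and $y_j$ on $J_j$.

Let $H$ be an elementary function, to be chosen in Lemma \ref{L:merge}. An edge of $G_j$ is \emph{frequent} if $c_j$ uses it at least $H(n)$ times. Let $E_j$ be the set of frequent edges.

\begin{Definition}[Saturation]
An $n$-bounded decomposition is \emph{$n$-saturated} if
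\begin{description}
\item[S1] every large position has value at least $H(n)$;
\item[S2] for all $j$, each $p\notin J_j$ holds at least $H(n)$ tokens at some moment of $c_j$;
\item[S3] for all $j$, $V(E_j)=V(G_j)$.
\end{description}
\end{Definition}

\begin{Lemma}\label{L:sat}
For each elementary $H$ there is a constant $\gamma_0$ such that every run has an $n$-saturated decomposition for some $n\le A_{\gamma_0s}(3s)$.
\end{Lemma}

\begin{proof}
A walk through at most $v$ vertices can be cut into at most $v$ closed walks, separated by single edges. To do so, cut at the last visit to the first vertex, skip one edge, and continue.

Start with $m=0$, $J_0=\emptyset$ and $n=3s$. While the decomposition is not $n$-saturated, perform one of the following steps.
\begin{itemize}
\item If S2 fails for $j$ and $p$, add $p$ to $J_j$. Now $c_j$ is a walk through at most $\nu(n)H(n)$ vertices. Cut it into closed walks. A closed walk of a new graph projects to a closed walk of $G_j$ with the same transitions. So the dimension does not increase, and all new segments have smaller rank.
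\item If S3 fails for $j$, make a separator of every occurrence in $c_j$ of an edge outside $E_j$. There are at most $\nu(n)H(n)$ of these. Cut the remaining pieces into closed walks, keeping the set $J_j$. The new graphs have their edges in $E_j$, so the new segments have smaller rank.
\item If S1 fails, keep the decomposition.
\end{itemize}
In each case replace $n$ by $f(n)$. Here $f$ is a fixed elementary function with $f(n)>\max(n,H(n))$, large enough for the result to be $f(n)$-bounded. In the third case some large position becomes small.

List the numbers of segments of ranks $2s,\dots,0$, followed by the number of large positions. This vector of $\N^{2s+2}$ has entries below the current $n$. It decreases lexicographically at each step, so the process stops.

To bound the final $n$, put $f_0=f$ and $f_{r+1}(n)=f_r^n(n)$. If $v_0>\dots>v_L$ lexicographically in $\N^r$, and the entries of $v_i$ are below $f^i(n)$, then $f^{L+1}(n)\le f_r(n)$. This follows by induction on $r$, because the sequence splits into at most $n$ blocks with constant first coordinate. By Remark \ref{R:ack}, there is a constant $c$ with $f_r(n)\le A_{c+2r}(n)$ for all $r$ and all $n\ge4$. So the final $n$ is at most $A_{c+4s+4}(3s)$.
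\end{proof}

For an $n$-saturated decomposition we define the \emph{skeleton} $\pi_j$ of $c_j$. Mark the first $H(n)$ occurrences of each frequent edge. From each maximal unmarked stretch, delete closed subwalks until a simple path remains. The result is a loop $\pi_j=e_1\cdots e_l$ of $G_j$ that uses each frequent edge at least $H(n)$ times. Its length has an elementary bound in $n$, and
\begin{equation}\label{E:skel}
c_j=\sigma_0e_1\sigma_1\cdots e_l\sigma_l,
\end{equation}
where the $\sigma_i$ are closed walks.

The \emph{shape} of the decomposition consists of $n$, the transitions $\tau_j$, the sets $J_j$, the rooted graphs $G_j$, the sets $E_j$, the skeletons $\pi_j$, and the set of small positions with their values. Since $s<n$, the number of shapes with parameter at most $n$ has an elementary bound in $n$.

\subsection{Merging runs of the same shape}

\begin{Lemma}\label{L:merge}
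There are elementary functions $H$ and $C\geq1$ with the following property. Given $2C(n)$ runs with $n$-saturated decompositions of the same shape, there are runs $\rho^0$ and $\rho^1$ such that
\begin{enumerate}
\item $|\rho^0|\le C(n)$, and $\Psi(\rho^0)\le\Psi(\rho)$ for each given run $\rho$;
\item the Parikh vectors of the given runs sum to $\Psi(\rho^1)+(2C(n)-1)\Psi(\rho^0)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Call an object \emph{moderate} if its entries and lengths have an elementary bound in $n$ that \emph{does not depend on $H$}. We shall require $H(n)$ to exceed finitely many moderate bounds, and this defines $H$. The function $C$ is chosen afterwards.

\medskip\noindent\textbf{Step 1: a linear system.}
The unknowns of the system $\mathcal S$ are a circulation $\phi_j$ of $G_j$ and vectors $X_j,Y_j\in\N^P$, for each $j$. Besides flow conservation, it requires
\[Y_j=X_j+\Delta(\phi_j),\qquad X_j=Y_{j-1}+\Delta(\tau_j)\quad(j\ge1),\]
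and that each small position has the value given by the shape. The homogeneous system $\mathcal S_0$ has $X_j=Y_{j-1}$ as its second equation, and requires the small positions to be zero. In a solution of either system, $\phi_j$ may be replaced by any circulation with the same Parikh vector.

A given run provides a solution of $\mathcal S$ that is at least $H(n)$ on all frequent edges and large positions. Let $H(n)$ exceed the bound of Proposition \ref{P:pot}. That proposition gives a moderate solution of $\mathcal S$. For each frequent edge and each large position, it also gives a moderate solution of $\mathcal S_0$ that is positive there. Let $h^*$ be the sum of these solutions of $\mathcal S_0$.

Add a moderate multiple of $h^*$ to the moderate solution of $\mathcal S$. By S3, Lemma \ref{L:sub} then applies, with $\lambda$ empty. We obtain a moderate solution $(z_j,X^z_j,Y^z_j)_j$ of $\mathcal S$ in which each $z_j$ is a loop.

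\medskip\noindent\textbf{Step 2: pumping loops.}
Let $I_j$ be the set of places $p\notin J_j$ for which $x_j(p)$ is small. Define $O_j$ likewise from $y_j$. By S2 and Lemma \ref{L:pump}, for $H$ large enough there is a moderate loop $u_j$, enabled at $x_j$ on $I_j$, with $\Delta(u_j)\ge1$ on $I_j$. Now exchange $\pre$ and $\post$ and reverse all edges. The same lemma gives a moderate loop $v_j$ of $G_j$, enabled at $y_j-\Delta(v_j)$ on $O_j$, with $\Delta(v_j)\le-1$ on $O_j$.

Take a sufficiently large moderate multiple of $h^*$, and apply Lemma \ref{L:sub} with $\lambda=u_jv_j$. We obtain loops $w_j$ and a moderate solution
\[(h_j,X^h_j,Y^h_j)_j\ \text{ of }\mathcal S_0,\qquad h_j=u_jw_jv_j,\]
in which the large positions of $X^h_j$ and $Y^h_j$ exceed $s(|u_j|+|v_j|)$. Put
\[a_j=X^h_j+\Delta(u_j),\qquad b_j=a_j+\Delta(w_j)=Y^h_j-\Delta(v_j).\]
Both $a_j$ and $b_j$ are at least 1 on $P\setminus J_j$.

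\medskip\noindent\textbf{Step 3: a run that accepts insertions.}
For $D\in\N$, a \emph{$D$-insertion} is a solution $(g_j,X^g_j,Y^g_j)_j$ of $\mathcal S_0$ in which each $g_j$ is a loop enabled on $P\setminus J_j$ at $X^g_j+D\cdot\mathbf1$. Here $\mathbf 1$ is the all-ones vector.

If we concatenate the loops of two $D$-insertions and add their vectors, we get a $D$-insertion, \emph{with the same $D$}. Indeed, from $X^g_j+X^{g'}_j+D\cdot\mathbf1$ the loop $g_j$ is enabled on $P\setminus J_j$, and it leads to $Y^g_j+X^{g'}_j+D\cdot\mathbf1\ge X^{g'}_j+D\cdot\mathbf1$.

Let $r_0=s\,(1+\max_j(|w_j|+|z_j|))$. We claim that, for every $D$-insertion and every $r\ge\max(r_0,D)$,
\begin{equation}\label{E:host}
c^*_0\tau_1c^*_1\cdots\tau_mc^*_m\ \text{ is a run, where }\ c^*_j=u_j^r\,w_j^r\,g_j\,z_j\,v_j^r.
\end{equation}
Put $X^*_j=X^z_j+rX^h_j+X^g_j$ and $Y^*_j=Y^z_j+rY^h_j+Y^g_j$. Then $(c^*_j,X^*_j,Y^*_j)_j$ solves $\mathcal S$. So $X^*_0$ and $Y^*_m$ are the initial and final markings, and $X_j^*$ and $Y_j^*$ are the vectors before and after $c_j^*$.

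The transition $\tau_{j+1}$ is enabled at $Y^*_j$. Indeed, a small position has the same value as in the given runs, and a large position has value at least $r\ge s$. The word $c^*_j$ is a loop of $G_j$, so it is enabled on $J_j$. For $p\notin J_j$ we check its five factors, using Remark \ref{R:en}.
\begin{itemize}
\item If $p\in I_j$, then $X^*_j(p)=x_j(p)$. The first copy of $u_j$ is enabled, and later copies start higher. If $p\notin I_j$, then $X^*_j(p)\ge rs|u_j|$.
\item The copy of $w_j$ that follows $i$ earlier copies starts at $X^z_j+X^g_j+(r-i)a_j+ib_j$. On $p$ this is at least $r\ge s|w_j|$.
\item $g_j$ starts at $X^z_j+X^g_j+rb_j$. On $p$ this is at least $X^g_j(p)+D$.
\item $z_j$ starts at $X^z_j+Y^g_j+rb_j$. On $p$ this is at least $r\ge s|z_j|$.
\item If $p\in O_j$, the last copy of $v_j$ starts at $y_j(p)-\Delta(v_j)(p)$, and earlier copies start higher. If $p\notin O_j$, then $v_j^r$ ends at $Y^*_j(p)\ge rs|v_j|$.
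\end{itemize}
This proves (\ref{E:host}). Let $\rho^0$ be the run obtained with $r=r_0$ and the empty insertion. Its segments $c^0_j$, and the markings $x^0_j,y^0_j$ around them, are moderate.

\medskip\noindent\textbf{Step 4: two runs give an insertion.}
The loop $\lambda_j=c^0_jc^0_jh_j$ is moderate, and $\pi_j$ uses each frequent edge at least $H(n)$ times. For $H$ large enough, S3 and Lemma \ref{L:sub} give a loop $\pi'_j$ with
\[\Psi(\pi'_j)=\Psi(\pi_j)-\Psi(\lambda_j).\]
In particular $|\pi'_j|\le|\pi_j|$ and $\Psi(c^0_j)\le\Psi(\pi_j)$. By (\ref{E:skel}), it follows that $\Psi(\rho^0)\le\Psi(\rho)$ for each given run $\rho$.

Take two given runs $\rho$ and $\rho'$, and use primes for the segments and markings of the second. Write both $c_j$ and $c'_j$ as in (\ref{E:skel}), along their common skeleton, and put
\[\mu_j=\sigma_0\sigma'_0\,e_1\,\sigma_1\sigma'_1\cdots e_l\,\sigma_l\sigma'_l,\qquad g_j=\mu_j\pi'_j.\]
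These are loops, and $\Psi(g_j)=\Psi(c_j)+\Psi(c'_j)-2\Psi(c^0_j)-\Psi(h_j)$. Put
\[X^g_j=x_j+x'_j-2x^0_j-X^h_j,\qquad Y^g_j=y_j+y'_j-2y^0_j-Y^h_j.\]
The equations of $\mathcal S_0$ hold by linearity. Let $R$ be a moderate bound on the entries of all $2x^0_j+X^h_j$ and $2y^0_j+Y^h_j$. Our last requirement on $H$ is $H(n)\ge R$. By S1, the vectors $X^g_j$ and $Y^g_j$ are then nonnegative at large positions, and they vanish at small ones.

Consider a prefix $\eta\tau$ of $\mu_j$, and suppose that this occurrence of $\tau$ comes from $c_j$. Then
\[\Delta(\eta)=\Delta(\theta)+\Delta(\theta')-\Delta(\theta''),\]
where $\theta$ is the prefix of $c_j$ before that occurrence, $\theta'$ is a prefix of $c'_j$, and $\theta''$ is a prefix of $\pi_j$. Since $x_j+\Delta(\theta)\ge\pre(\tau)$ and $x'_j+\Delta(\theta')\ge0$, we get
\[X^g_j+\Delta(\eta)\ge\pre(\tau)-(R+s|\pi_j|)\cdot\mathbf1.\]
The same holds, with the roles exchanged, if the occurrence comes from $c'_j$. Moreover,
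\[X^g_j+\Delta(\mu_j)\ge y_j+y'_j-\Delta(\pi_j)-R\cdot\mathbf1\ge-(R+s|\pi_j|)\cdot\mathbf1.\]
By Remark \ref{R:en} applied to $\pi'_j$, we have a $D$-insertion for every $D\ge R+2s\max_j|\pi_j|$.

\medskip\noindent\textbf{Step 5: conclusion.}
Now that $H$ is fixed, choose an elementary $C\ge1$ such that $C(n)$ bounds both $R+2s\max_j|\pi_j|$ and $|\rho^0|$. Write $C$ for $C(n)$. Split the given runs into $C$ pairs, and concatenate their $C$-insertions into one. Let $\rho^1$ be the run (\ref{E:host}) for this insertion and $r=r_0+C$. With $\mathbf h=\sum_j\Psi(h_j)$, we have
\[\Psi(\rho^1)=\Psi(\rho^0)+C\mathbf h+\sum_{\text{pairs }\rho,\rho'}\bigl(\Psi(\rho)+\Psi(\rho')-2\Psi(\rho^0)-\mathbf h\bigr).\]
This is property 2.
\end{proof}

\subsection{End of the proof}

Fix $H$ and $C$ by Lemma \ref{L:merge}, and let $n^*=A_{\gamma_0s}(3s)$ be the bound of Lemma \ref{L:sat}. Multiply the number of shapes with parameter at most $n^*$ by $2C(n^*)$. This product has an elementary bound in $n^*$. By Remark \ref{R:ack}, there is a constant $\gamma$ such that $k=A_{\gamma s}(\gamma s)$ bounds both the product and $C(n^*)$.

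Suppose that more than $k$ members of the sequence are longer than $k$. Then, for some $n\le n^*$, there are $2C(n)$ such members with $n$-saturated decompositions of the same shape. Apply Lemma \ref{L:merge} to them. Replace the earliest by $\rho^1$ and each of the others by $\rho^0$.

The total Parikh vector is unchanged. A prefix of the sequence that does not contain $\rho^1$ is unchanged too. For a prefix that contains it, the sum over the remaining suffix has not increased, by property 1 of the lemma. So the sum over the prefix has not decreased. Finally, there are fewer runs longer than $k$. Repeating the replacement proves Theorem \ref{T:conc}.\qed

\section{Proofs of Lemma \ref{L:tree} and Theorem \ref{T:inf}}

\subsection{Proof of Lemma \ref{L:tree}}

\emph{From derivations to trees.} Follow the individual nodes of the forests along a derivation from $Z$. Each call $X\to Y.(Z')$ starts an \emph{activation}, whose \emph{content} is the forest below the new node $Y$. There is also a root activation, whose content is the whole term. A called activation \emph{ends} when its content becomes empty, which leaves the leaf $Y$, or when a return rewrites $Y.(W)$ to $W'$. Until then, its node $Y$ is not rewritten.

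A PAR step or a call consumes one-node trees in the content of a unique activation, and we assign the step to that activation. Record a PAR step as T1. Record a call as T2, T3 or T4, according to whether the activation that it starts ends with empty content, ends by a return, or never ends. Each action of the derivation is recorded exactly once.

At any moment of an activation, its recorded transitions lead to the following marking: the one-node trees of its content, together with the future results of its pending calls that will end. Hence each recorded transition is enabled. When an activation ends, its content is a variable or is empty. All its calls have then ended, and its marking equals its content. The activations below it were all started in a finite part of the derivation, so its subtree is finite.

The activations thus form a tree of type $[Z]$ whose value is the Parikh vector of the derivation. If the derivation ends in $W\in\Var\cup\{\eps\}$, the same argument gives the root the type $[Z,W]$.

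\emph{From trees to derivations.} For a closed tree, use induction on its height. Replace T1 by its rule, T2 by the call followed by the derivation of the child, and T3 by the call, the derivation of the child and the return.

In an open node, the same replacement turns each transition T1--T3 into a finite block of steps. The block of a transition T4 is its call. This creates a subterm $Y.(Z')$, which the caller never uses again, and inside which the child is executed. If the content of that subterm becomes empty, the spare leaf $Y$ does no harm, since an open caller has no prescribed final marking. There are countably many blocks. Each must wait only for finitely many others: the earlier blocks of its node, and the blocks of its ancestors up to the calls that lead to it. By dovetailing, one derivation executes them all.\qed

\subsection{Proof of Theorem \ref{T:inf}}

For a tree $\Tr$, let $\Inf(\Tr)$ be the set of actions that occur infinitely often in it. By Lemma \ref{L:tree}, we may argue about trees in place of derivations. The derivations of $\Gamma_K$ from a hatted nonterminal describe the finite trees of that type with all actions in $K$. Those from $[Z\leadsto U]$ describe such trees of type $[Z]$ with one \emph{hole}, that is, one missing proper subtree of type $[U]$.

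\medskip\noindent\textbf{Soundness.}
Suppose that $[Z]$ derives a terminal word $w$. By induction on the derivation, we build a tree $\Tr$ of type $[Z]$ whose value agrees with $\Psi(w)$ on $\Sigma\setminus K$, and such that $\Inf(\Tr)=\{a\mid\hat a\text{ occurs in }w\}$.

For P3, the root carries $\alpha\beta\beta\cdots$, which is enabled because $\Delta(\beta)\ge0$. The children along $\alpha$ come from P1 and the induction hypothesis. Each copy of $\beta$ receives copies of the finite trees derived from $\hat\ell(\beta)$. For P4, we insert the derived tree into its own hole infinitely often. In both cases exactly the hatted actions are repeated infinitely often, and the counts outside $K$ are preserved.

\medskip\noindent\textbf{Completeness.}
We prove the following statement, and then take $D=K$.
\begin{description}
\item[A] Let $\Tr$ be a tree of type $[Z]$ with $D\subseteq\Inf(\Tr)\subseteq K$. Then $[Z]$ derives a terminal word whose counts agree with the value of $\Tr$ on $\Sigma\setminus K$, and which contains $\hat a$ for all $a\in D$.
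\end{description}
Note that any tree can be \emph{pruned} to a finite tree that retains any finitely many chosen nodes and action occurrences. It suffices to shorten the sequences of the open nodes, making all but finitely many of them empty. We first show:
\begin{description}
\item[B] If A holds for $(\Tr',D\cap\Inf(\Tr'))$ whenever $\Tr'$ is the subtree at an open child of the root, then A holds for $(\Tr,D)$.
\end{description}
Say that an occurrence of a transition in the sequence of the root \emph{yields} the actions in its label and in the subtree attached to it. Let $D'$ be the set of actions of $D$ yielded by infinitely many occurrences. If the sequence is finite, let $\alpha$ be all of it and let $\beta$ be empty. Otherwise its markings have an infinite nondecreasing subsequence, by Dickson's lemma. So it has a prefix $\alpha\beta$ with $\Delta(\beta)\ge0$ such that
\begin{itemize}
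\item $\alpha$ contains all the finitely many occurrences that yield an action of $(\Sigma\setminus K)\cup(D\setminus D')$;
\item $\beta$ yields every action of $D'$.
\end{itemize}
Apply P3. Derive the closed children by P1, and the open children along $\alpha$ by hypothesis. Prune the subtrees at the open children along $\beta$, keeping an occurrence of each of their actions, and derive them by P1 and P2. The counts outside $K$ are correct, and $\hat a$ occurs for each $a\in D'$. An action of $D\setminus D'$ occurs infinitely often in the subtree at some open child along $\alpha$, so its hatted copy occurs too. This proves B.

Call a node \emph{dirty} if its subtree contains an action outside $K$. There are finitely many dirty nodes. We prove A by induction on $|D|$ plus their number. If the root is dirty, the subtree at each child has fewer dirty nodes, so B applies. If the root is not dirty and $D=\emptyset$, derive the empty word by P3.

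It remains to treat the case where no node is dirty and $D\ne\emptyset$. It suffices to find one open node $v$ whose type derives a terminal word that contains every $\hat a$ with $a\in D$, and no action outside $K$. Indeed, all ancestors of $v$ are open. We descend to $v$ by P3, with $\beta$ empty and $\alpha$ ending at the call that leads towards $v$. On the way, we derive the closed children by P1 and the other open children to the empty word.

Call a node \emph{full} if every action of $D$ occurs infinitely often in its subtree. The root is full, and full nodes are open. There are two cases.
\begin{itemize}
\item Some full node $v$ has no full child. Then $|D\cap\Inf(\Tr')|<|D|$ for the subtree $\Tr'$ at each child of $v$. By the induction hypothesis, B applies at $v$.
\item There is an infinite branch of full nodes. Choose a node $v$ on it whose type $[U]$ occurs infinitely often along the branch. Fix one occurrence of each action of $D$ in the subtree of $v$. Choose a deeper node $v'$ of type $[U]$ on the branch whose subtree contains none of these occurrences. Replace that subtree by a hole, and prune the subtree of $v$, keeping the hole and the fixed occurrences. The result is described by a derivation from $[U\leadsto U]$, and P4 gives the required word for $v$.
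\end{itemize}
This proves A, and with it the theorem.\qed

\end{document}
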